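# Four Integral Tests for Private Bandits That Store Only Their Empirical Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Tossou and Dimitrakakis (2016) make a bandit algorithm private by keeping its empirical means secret and publishing them at intervals with fresh noise. Their aim is the optimal non-private regret plus a constant. We determine how close any policy with this architecture can come. For Bernoulli arms and an unknown horizon, the Lai–Robbins regret plus $O(h(\ln T))$ is attainable, under a mild uniformity condition, if and only if $\sum_n h(n)^{-k}<\infty$. Under pure differential privacy, $k=1$. Under $(\epsilon,\delta)$-privacy, $k=2$ for Laplace noise, $k=3$ for arbitrary additive noise, and $k=4$ for arbitrary randomised releases. An additive constant is therefore never possible, and under pure privacy neither is logarithmic regret.

## 1 Introduction

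In a stochastic bandit problem, an agent repeatedly pulls one of $K$ arms and sees a random reward from that arm alone. Its regret is the expected reward lost by not always pulling the best arm. With binary rewards, the pull counts and empirical means are sufficient statistics, and optimal algorithms such as KL-UCB and Thompson sampling remember nothing else.

When each reward is the outcome of a patient or the click of a user, the agent should also be differentially private (Dwork et al. 2006). Tossou and Dimitrakakis (2016) place a mechanism between the empirical means and the agent. In their algorithm DP-UCB-Int, it repeatedly publishes each running mean with new Laplace noise, whose scale makes the total privacy loss converge. They propose this as a way to pay only an additive constant for privacy.

We ask how far this design can be improved. We keep one feature of it: the only secrets carried from one round to the next are the empirical means. The schedule, the form of the releases and the learner are arbitrary and may adapt to earlier releases. We call such policies *mean-based*.

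### 1.1 Related Work

Private stochastic bandits were introduced by Mishra and Thakurta (2015). Pure privacy costs $\Omega(K\ln T/\epsilon)$ regret (Shariff and Sheffet 2018). This order is attained by Sajed and Sheffet (2019) and, without knowledge of the horizon, by Hu et al. (2021) and Azize and Basu (2022). These algorithms discard old batches of rewards, and Hu et al. conjectured that such forgetting is necessary. Azize et al. (2025) refuted this by accumulating noisy batch sums. Their algorithm still isolates the current batch from earlier rewards. We show that a form of the conjecture is true: access to the running totals alone does not suffice.

Under concentrated privacy, Azize and Basu (2024) obtain a privacy term of order $\sqrt{\ln T}$, added to a constant multiple of the non-private bound. Under $(\epsilon,\delta)$-privacy, our best mechanism keeps the exact constant of Lai and Robbins (1985) and adds $(\ln T)^{1/4+o(1)}$. Gaussian Thompson sampling is mean-based, and its known privacy guarantee weakens with the horizon (Ou, Avella Medina, and Cummings 2024). Unrestricted private counters have tight polylogarithmic error bounds (Bairaktari, Dahl, and Larsen 2026; Harrison and Leeman 2026), but the optimal counters keep further secret state. We know of no earlier regret lower bound specific to mean-based policies.

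Several of our tools are borrowed. The index is KL-UCB (Garivier and Cappé 2011), with a slope-limited divergence as in Azize et al. (2025). Bounded noise for many releases was studied by Dagan and Kur (2022). Paying for privacy only when a public forecast fails is the idea behind the sparse vector technique (Dwork et al. 2009) and target charging (Cohen and Lyu 2023). Lemma A.1 is a version of known facts about Hellinger distance (Kakutani 1948; Kabanov, Liptser, and Shiryaev 1977; Jayram 2009).

### 1.2 Our Contributions

- We prove that no purely private mean-based policy has regret $O(\ln T\ln\ln T)$ on every instance, although unrestricted policies achieve $O(\ln T)$.
- Under approximate privacy, we prove that the additive cost has exponent at least $1/2$, $1/3$ or $1/4$ in $\ln T$, according to the releases allowed.
- We match all four lower bounds, with no logarithmic gap. In each construction the privacy parameters enter the regret bound only through an additive constant.

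## 2 Preliminaries

### 2.1 Multi-Armed Bandit

There are $K\ge2$ Bernoulli arms with means $\mu\in(0,1)^K$. Let $\mu_*=\max_a\mu_a$ and $\Delta_a=\mu_*-\mu_a$, and let $N_a(T)$ count the pulls of arm $a$ in $T$ rounds. Policies do not know $T$. The regret and the Lai–Robbins constant are

$$\mathcal R_T(\mu)=\sum_a\Delta_a\,\mathbb E N_a(T),\qquad c(\mu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_*)},$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Throughout, $h:[1,\infty)\to[1,\infty)$ is nondecreasing and satisfies $h(2x)=O(h(x))$.

**Definition 2.1.** A policy has *overhead* $h$ if both of the following hold.

(a) For every $\mu$, $\ \mathcal R_T(\mu)\le c(\mu)\ln T+O(h(\ln T))$. The implied constant may depend on $\mu$.

(b) For some $C$, $\ \mathcal R_T(\mu)\le C(\ln T/\Delta)^C$ for all $T\ge3$ and all $\mu\in[1/4,3/4]^K$ with smallest positive gap $\Delta$.

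Condition (b) is weaker than the usual finite-time bound for UCB. It excludes policies that improve their second-order term by ignoring gaps below a slowly vanishing threshold. Garivier, Ménard, and Stoltz (2019) use a similar condition without privacy.

### 2.2 Differential Privacy

A reward table has one row in $\{0,1\}^K$ per round, of which the policy sees the entry it selects. In round $t$ the policy publishes a message $M_t$, and its action is a function of $M_1,\dots,M_t$. The message may be just the action.

**Definition 2.2.** A policy is *$(\epsilon,\delta)$-private* if, for every $T$, every event $B$ and all tables $x,x'$ that differ in one row,

$$\Pr\nolimits_x\big((M_1,\dots,M_T)\in B\big)\le e^\epsilon\Pr\nolimits_{x'}\big((M_1,\dots,M_T)\in B\big)+\delta .$$

This is Table DP (Azize and Basu 2024), applied to everything published. Tossou and Dimitrakakis state a per-round definition, but their analysis of DP-UCB-Int also bounds the cumulative loss over all releases.

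### 2.3 Mean-Based Mechanisms

Let $s_t\in\mathbb Z^K$ list the total reward of each arm before round $t$. The pull counts are public, so storing $s_t$ is the same as storing the empirical means.

**Definition 2.3.** A policy is *mean-based* if, given the whole past, $M_t$ is drawn from a kernel $Q_t(\cdot\mid M_{<t},s_t)$. Kernels act on standard Borel spaces and are defined for all $s\in\mathbb Z^K$.

A mean-based policy is *additive* if $M_t$ consists of a uniform random number and the values $s_{t,a}+Z_{t,a}$ for $a$ in some set of arms. The set and the laws of the $Z_{t,a}$ are determined by $M_{<t}$, and all draws are fresh and independent. It is a *Laplace* policy if, moreover, each $Z_{t,a}$ has a Laplace law.

DP-UCB-Int is a Laplace policy. Thompson sampling is mean-based, whatever prior or variance inflation it uses.

## 3 Private Mean-Based Bandits

**Theorem 3.1.** *Fix $K\ge2$, $\epsilon>0$ and $0<\delta<1/2$. Each class below contains a policy with overhead $h$ if and only if*

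$$\sum_{n\ge1}h(n)^{-k}<\infty .$$

| Privacy | Policies | $k$ |
|---|---|---|
| $(\epsilon,0)$ | mean-based (or only Laplace) | 1 |
| $(\epsilon,\delta)$ | Laplace | 2 |
| $(\epsilon,\delta)$ | additive | 3 |
| $(\epsilon,\delta)$ | mean-based | 4 |

For example, an excess regret of order $(\ln T\ln\ln T)^{1/k}$ is impossible, while $(\ln T)^{1/k}(\ln\ln T)^{1/k+\eta}$ is attainable for every $\eta>0$.

Necessity follows from Theorems 3.2 and 3.3, and sufficiency from Theorems 3.4 and 3.5. We sketch the arguments here and give complete proofs in the appendices.

### 3.1 The Lower Bound for Pure Privacy

A running total treats the first reward exactly like the latest one. Evidence published after $n$ pulls is therefore charged in part, at least $1/n$ of it, to one early reward.

**Theorem 3.2.** *Suppose a mean-based policy is $(\epsilon,0)$-private and has regret $O(\sqrt T)$ on each instance. Then on every instance, every suboptimal arm $a$ satisfies*

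$$\sum_{b\ge1}\frac1{1+\mathbb EN_a(2^b)}<\infty .$$

*In particular, overhead $h$ requires $\sum_n1/h(n)<\infty$.*

*Proof sketch.* Let $I_n$ measure the evidence against arm $a$ that is published during its first $n$ pulls. Averaging the privacy constraint over random changes to the rewards gives $\sum_n I_n/(n(n+1))\le\epsilon$. Low regret requires evidence of order $b$ by round $2^b$. ∎

### 3.2 The Lower Bounds for Approximate Privacy

Give mean $2/3$ to the arm least likely to be played in round 1, and mean $1/3$ to the others. Fix a suboptimal arm $a$, and let $L_b=N_a(2^b)$. Let $W_n$ be the number of zeros minus the number of ones among its first $n$ rewards, and put $\sigma_b=\min\{n:W_n=b\}$. Write $P$ for the law of the run, and $P'$ for its law when $\mu_a$ is raised to $2/3$.

The next lemma says that a nearly optimal policy must reveal these hitting times.

**Lemma 3.1.** *If a policy has overhead $h$, there is a constant $C$ such that, for all large $b$,*

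$$P'(L_b\le b^2)\le b^C2^{-b},\tag{3.1}$$

$$\mathbb E|L_b-\sigma_b|\le C\,(h(b)+\ln b).\tag{3.2}$$

*Moreover, arm $a$ is pulled infinitely often, $P$-almost surely.*

**Theorem 3.3.** *Let $k\in\{2,3,4\}$ and $\sum_nh(n)^{-k}=\infty$. A policy of the kind listed for $k$ that has overhead $h$ is not $(\epsilon,\delta)$-private for any $\epsilon<\infty$ and $\delta<1/2$.*

*Proof sketch.* Measure the cost of a message by its squared Hellinger distance under a unit shift of the total. By Lemma 3.1, the policy must notice within about $h$ pulls if the arm's mean jumps to $2/3$, and must miss this with probability $e^{-\Omega(h)}$.

- With Laplace noise, so small a miss probability costs $1/h$ per $h$ pulls.
- With any additive noise, noticing at all costs $1/h^2$ per $h$ pulls.
- Any policy must follow the ordinary fluctuations of the walk, which costs $1/h^2$ per $h^2$ pulls.

If the total cost diverges, the messages reveal the first reward. ∎

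### 3.3 The Envelope-UCB Algorithm

The learner in DP-UCB-Int has to be replaced. Take its pseudocode with $\epsilon=1$ and two arms of different means. In every round it adds Laplace noise of scale $n^{v/2-1}$ to the mean of an arm with $n$ pulls, where $1<v\le3/2$. Suppose $t\in[T/2,T]$ and the worse arm has at most $\ln^2T$ pulls. For large $T$, the better arm's index is below 2 with probability at least $1/2$. Independently, the worse arm's index exceeds 2 with probability at least $\frac12\exp(-2(\ln T)^{2-v})=T^{-o(1)}$. The regret of the algorithm as printed is therefore $\Omega(\ln^2T)$, contrary to the logarithmic bound stated for it.

We run a separate mechanism for each arm. After the arm's $n$-th pull, when its true total is $S_n$, the releases determine an *envelope* $V_n$, meant to lie slightly above $S_n$. Given constants $\lambda_n\ge1$ with $\lambda_n\to\infty$, define

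$$\ell_n(v,q)=\max_{0\le\lambda\le\lambda_n}\big\{-\lambda v-n\ln(1-q+qe^{-\lambda})\big\},\qquad f(t)=\ln t+2\ln\ln(et).$$

> **Algorithm 1: Envelope-UCB.** In round $t$:
>
> 1. For each arm $a$, put $n=N_a(t-1)$. Its index is the largest $q\in[0,1]$ with $\ell_n(V_n,q)\le f(t)+\ln(n+1)$, or 0 if there is none.
> 2. Pull an arm of largest index and pass the reward to its mechanism.

**Lemma 3.2.** *Let $h(x)=\Omega(\ln x)$ and $g(n)=8\min\{h(n),n^{0.6}\}$. Suppose that for some $C$ and $n_0$, whatever the mean of the arm:*

*(i) $\lambda_n(S_n-V_n)\le\xi$ for all $n$, where $\xi\ge0$ is independent of the rewards and $\mathbb Ee^\xi\le C$;*

*(ii) $\sum_{n\ge n_0}\Pr(V_n>S_n+g(n))\le C$.*

*Then Algorithm 1 has overhead $h$, and*

$$\mathcal R_T(\mu)\le c(\mu)\ln T+O(h(\ln T))+n_0\sum_a\Delta_a ,$$

*where the implied constant does not depend on $n_0$.*

### 3.4 The Release Mechanisms

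Assume $\sum_nh(n)^{-k}<\infty$. By Cauchy condensation, $\sum_j2^j/h(2^j)^k<\infty$. Each mechanism has a starting epoch $j_0$, which is its only parameter that depends on $\epsilon$ or $\delta$.

**Pure privacy ($k=1$).** For $j\ge j_0$, release the total at count $n_j=2^j+\lceil h(2^j)\rceil$ with Laplace noise of scale $n_j2^{-j}$. Here a simpler index suffices. It is $+\infty$ before the first release. Afterwards it is the latest noisy mean plus $\sqrt{2\ln t/n_j}+4\cdot2^{-j}\ln t$.

For $k\ge2$ we use Algorithm 1. *Epoch* $j$ consists of the counts $2^j\le n<2^{j+1}$. Set $V_n=n$ for $n<n_0=2^{j_0}$, and put

$$w_j=\big\lceil\min\{h(2^j),2^{1.2j/k}\}\big\rceil,\qquad\text{so that}\qquad\sum_j 2^j/w_j^k<\infty .$$

Within an epoch we write $w=w_j$. *Bounded noise* means noise with density $w^{-1}\cos^2(\pi x/(2w))$ on $[-w,w]$.

**Laplace noise ($k=2$).** Choose $\theta_j\ge1$ tending to infinity so slowly that $\sum_j2^j\theta_j^2/w_j^2<\infty$, and let $r_j=w_j/(2\theta_j)$. After every pull in epoch $j\ge j_0-1$, release the total with Laplace noise of scale $\min\{r_j,r_{j+1}\}$. In epoch $j\ge j_0$, let $V_n$ be $2w$ plus the average of the last $w$ releases. Take $\lambda_0=1$, and $\lambda_n=\theta_j$ in epoch $j$.

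**Additive noise ($k=3$).** In epoch $j\ge j_0$, release the total with bounded noise at counts $2^j,2^j+w,2^j+2w,\dots$. Let $V_n$ be $2w$ plus the latest release. Take $\lambda_n=n+1$.

**General releases ($k=4$).** We keep a public forecast of the total and correct it only when it drifts. An unusual reward sequence could force many corrections, so the mechanism also meters its own privacy loss with public random *ticks*. Take $\lambda_n=n+1$, and define $z(y)\in(0,1]$ by

$$\frac1{z(y)}=\max\Big\{1,\ \frac{4w^2-y^2}{w^{3/2}}\Big\}.$$

> **Algorithm 2: Forecast mechanism, epoch $j\ge j_0$.** Here $C_0$ is a large absolute constant.
>
> At $n=2^j$, release $S_n$ with bounded noise and call the result $F_n$. Let $\hat p$ be $F_n/n$ clipped to $[0,1]$, and set $V_n=F_n+2w$.
>
> At each later count $n$ of the epoch:
>
> 1. Compute $z_n=z(S_n-F_{n-1}-\hat p)$.
> 2. Publish two independent bits: a *reset* with probability $\sin^2(\pi z_n^2/2)$, and a *tick* with probability $\sin^2(\pi z_n^3/2)$.
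> 3. On a reset, release $S_n$ with fresh bounded noise and call the result $F_n$. Otherwise set $F_n=F_{n-1}+\hat p$.
> 4. Set $V_n=F_n+2w$.
>
> After $\lceil C_02^j/w^3\rceil$ ticks, stop: publish nothing and use $V_n=n$ for the rest of the epoch.

The forecast, its slope and the tick count are functions of past messages, so this policy is mean-based.

**Theorem 3.4.** *For $j_0$ large enough, the policy for $k=1$ is $(\epsilon,0)$-private, and those for $k=2,3,4$ are $(0,\delta)$-private.*

*Proof sketch.* The costs of the epochs are summable on every table. In Algorithm 2, each step costs $O(1/w)$ times its tick probability. ∎

**Theorem 3.5.** *For all large $j_0$, each of the four policies has overhead $h$. The choice of $j_0$ affects its regret bound only through an additive constant.*

*Proof sketch.* For $k\ge2$ we verify the conditions of Lemma 3.2. For Algorithm 2, the potential $z_n^2$ shows that i.i.d. rewards rarely exhaust the ticks. ∎

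## 4 Conclusion and Future Work

Empirical means are sufficient statistics for Bernoulli bandits, but a private policy that stores nothing else pays an unbounded additive price. We have characterised that price in four settings. One part of the proposal of Tossou and Dimitrakakis holds in all of them: the privacy parameters can be confined to a constant term.

We have not optimised that constant. Our lower bounds use all horizons at once, so they leave open the case of a known horizon. They also do not cover policies with further secret state, such as batch sums or tree counters. It would be interesting to know how the answer changes with each additional secret counter.

## A Collected Proofs of the Lower Bounds

On a stochastic instance we may draw in advance, for each arm, the i.i.d. sequence of rewards that its successive pulls return. This does not change the law of the run.

### A.1 Facts About Divergences

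Write $H^2(P,\tilde P)=1-\int\sqrt{dP\,d\tilde P}$. Then $H$ is a metric, and total variation satisfies $\mathrm{TV}\le\sqrt2H$. For any event $B$, data processing gives

$$P(B)\ln\frac1{\tilde P(B)}\le \mathrm{KL}(P\|\tilde P)+\ln2.\tag{A.1}$$

For two Laplace laws of scale $r$ whose centres are $xr$ apart,

$$H^2=\int_0^{x/2}ye^{-y}\,dy\le \frac{x^2}8,\qquad \mathrm{KL}=x+e^{-x}-1\le \frac{x^2}2.\tag{A.2}$$

**Lemma A.1.** *Let $P,\tilde P$ be laws of a sequence $(M_0,M_1,\dots)$ that agree on $M_0$. Let $\gamma_t$ be the squared Hellinger distance between their conditional laws of $M_t$ given the past, and let $\Gamma=\sum_t\gamma_t$.*

*(a) On any finite horizon, $H^2(P,\tilde P)\le22\,\mathbb E_P\min\{\Gamma,1\}$.*

*(b) If $P(\Gamma=\infty)>\delta$, then for every $\epsilon$ some finite-horizon event $B$ has $P(B)>e^\epsilon\tilde P(B)+\delta$.*

*Proof.* Let $Z_t$ be the square root of the likelihood ratio of $\tilde P$ to $P$ through step $t$. Under $P$, the process $Z_t^2$ is a supermartingale and $\mathbb E[Z_t\mid\text{past}]=Z_{t-1}(1-\gamma_t)$.

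(a) Let $\rho$ be the first $t\le T$ with $Z_t>2$ or $\sum_{i\le t}\gamma_i\ge1$, and let $\rho=T$ if there is none. Then

$$D:=1-\mathbb EZ_\rho=\mathbb E\sum_{t\le\rho}Z_{t-1}\gamma_t\le4\,\mathbb E\min\{\Gamma,1\}.$$

Since $\mathbb EZ_\rho^2\le1$, we have $\mathbb E(Z_\rho-1)^2\le2D$. Using $z\le2(z-1)^2$ for $z\ge2$,

$$H^2=1-\mathbb EZ_T\le D+\mathbb E[Z_\rho;\rho<T]\le5D+2P(\Gamma\ge1)\le22\,\mathbb E\min\{\Gamma,1\}.$$

(b) The process $Z_t\exp(\sum_{i\le t}\gamma_i)$ is a nonnegative supermartingale, so $Z_t\to0$ almost surely on $\{\Gamma=\infty\}$. The event $\{Z_t^2\le\eta\}$ has $\tilde P$-probability at most $\eta$. Take $\eta$ small and then $t$ large. ∎

### A.2 Proof of Theorem 3.2

Choose $\theta\in(0,1)$ with $\mu_a+(1-\mu_a)\theta>\mu_*$. Run the policy on $\mu$. Let $n_t=N_a(t-1)$, and let $z_t\le n_t$ be the number of zeros returned by arm $a$ before round $t$.

Only finitely many totals are possible in round $t$, so their kernels have densities $q_t$ with respect to a common dominating kernel. With $e_a$ the $a$-th unit vector, put

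$$\phi_t(i)=\ln q_t(M_t\mid M_{<t},s_t+ie_a),\qquad0\le i\le z_t .$$

Fix $T$ and the realised run. If some observed zeros of arm $a$ are changed to ones in the table, the log density of the realised messages becomes $\sum_{t\le T}\phi_t(i_t)$, where $i_t$ counts the changes before round $t$. There are finitely many tables with $T$ rows. So pure privacy implies that, almost surely, all these sums are finite and one further change moves the sum by at most $\epsilon$.

Change each zero except the first independently with probability $u$, and compare with also changing the first. Averaging over the changes gives

$$\sum_{t\le T:\,z_t\ge1}\mathbb E_{B\sim\mathrm{Bin}(z_t-1,u)}\big[\phi_t(B)-\phi_t(B+1)\big]\le\epsilon .$$

The summand equals $-z_t^{-1}\frac{d}{du}\mathbb E_{B\sim\mathrm{Bin}(z_t,u)}\phi_t(B)$. Integrating over $u\in[0,\theta]$ yields

$$\sum_{t\le T:\,z_t\ge1}\frac{\phi_t(0)-\mathbb E_{B\sim\mathrm{Bin}(z_t,\theta)}\phi_t(B)}{z_t}\le\epsilon.\tag{A.3}$$

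Now mark each zero of arm $a$ independently with probability $\theta$, and let $B_t$ count the marked zeros observed before round $t$. Define

$$\kappa_t=\mathrm{KL}\big(Q_t(\cdot\mid M_{<t},s_t)\,\big\|\,Q_t(\cdot\mid M_{<t},s_t+B_te_a)\big),\qquad I_n=\mathbb E\sum_{t:\,n_t\le n}\kappa_t .$$

Each term of (A.3) has an integrable negative part, and its expectation is that of $\kappa_t/z_t$. Also $\kappa_t\ge0$, with equality if $z_t=0$. Use $1/z_t\ge1/n_t=\sum_{n\ge n_t}\frac1{n(n+1)}$ and let $T\to\infty$ to obtain

$$\sum_{n\ge1}\frac{I_n}{n(n+1)}\le\epsilon.\tag{A.4}$$

If the marked zeros are fed to the policy as ones, we get a run on an instance where $a$ is uniquely optimal. Stop both runs at round $T$ or at the $(n+1)$-st pull of $a$, whichever comes first. By the chain rule, conditioning on the reward sequences and marks, the divergence between the stopped message sequences is at most $I_n$. These messages determine the event $\{N_a(T)\le n\}$.

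Take $T=2^b$ and $n=m_b:=\lceil1+2\mathbb EN_a(T)\rceil=O(\sqrt T)$. The event has probability at least $1/2$ in the original run. By the regret bound, it has probability $O(T^{-1/2})$ in the other. Thus (A.1) gives $I_{m_b}\ge b/6$ for all $b\ge b_0$, for some $b_0\ge1$.

As $I_n$ is nondecreasing, $I_n\ge\frac16\#\{b\ge b_0:m_b\le n\}$. Substituting in (A.4) gives $\sum_{b\ge b_0}1/m_b\le6\epsilon$, which proves the first claim.

Finally, $h$ grows at most polynomially, so a policy with overhead $h$ satisfies the hypothesis. Hence $\sum_b1/(b+h(b))<\infty$. The terms decrease, so $b/(b+h(b))\to0$. Thus $h(b)\ge b$ eventually, and $\sum_b1/h(b)<\infty$. ∎

### A.3 Proof of Lemma 3.1

Let $P''$ be the law with $\mu_a=2/3+b^{-2}$. On $\{L_b\le b^2\}$, at least $2^b-b^2$ rounds each incur a gap of at least $b^{-2}$. Condition (b) therefore gives $P''(L_b\le b^2)\le b^{O(1)}2^{-b}$. On this event $dP'/dP''\le(1-3b^{-2})^{-b^2}=O(1)$, which proves (3.1).

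Under $P$, the walk $W$ steps up with probability $2/3$. The increments $\sigma_{b+1}-\sigma_b$ are thus i.i.d., with mean 3 and finite positive variance. On the history through round $2^b$, we have $dP/dP'=2^{W_{L_b}}$.

Let $x=\lceil(C+2)\log_2b\rceil$, with $C$ from (3.1). Since $L_b\le\sigma_{b-x}$ implies $W_{L_b}\le b-x$,

$$P(L_b\le\sigma_{b-x})\le P(\sigma_b>b^2)+2^{b-x}P'(L_b\le b^2)=O(b^{-2}).$$

In particular, the arm is pulled infinitely often almost surely. By Cauchy–Schwarz, $\mathbb E(\sigma_{b-x}-L_b)^+=O(1)$, so

$$\mathbb E(\sigma_b-L_b)^+=O(\ln b).\tag{A.5}$$

Hence every suboptimal arm has at least $3b-O(\ln b)$ expected pulls by round $2^b$. Since $\mathrm{kl}(1/3,2/3)=\frac13\ln2$, condition (a) bounds their sum by $3(K-1)b+O(h(b))$. Therefore $\mathbb E(L_b-\sigma_b)\le O(h(b)+\ln b)$. Together with (A.5), this proves (3.2) after enlarging $C$. ∎

### A.4 Proof of Theorem 3.3

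**Step 1: reduction to a divergent sum.** Use the instance of Section 3.2. For a suboptimal arm $a$, let

$$\gamma_t=H^2\big(Q_t(\cdot\mid M_{<t},s_t),\,Q_t(\cdot\mid M_{<t},s_t+e_a)\big).$$

We will show that, for each such arm,

$$\sum_t\gamma_t=\infty\quad P\text{-almost surely}.\tag{A.6}$$

To see that this suffices, draw rows $2,3,\dots$ of the table from the instance and treat them as $M_0$. Compare a first row of zeros with a first row of ones. Given the same messages, the totals differ by $e_{a_1}$ from round 2 onwards, where $a_1$ is the first arm played.

That arm is suboptimal with probability at least $1-1/K\ge1/2$. A first row of zeros has positive probability, so (A.6) still holds conditionally on it. Lemma A.1(b) now contradicts Definition 2.2, averaged over the other rows.

We will use the following fact. If $Y_i\ge0$, $P(Y_i\ge u_i)\to1$ and $\sum_i u_i=\infty$ for constants $u_i>0$, then

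$$\sum_iY_i=\infty\quad\text{almost surely}.\tag{A.7}$$

Otherwise some event $B=\{\sum_iY_i\le y\}$ has positive probability. Then $\mathbb E[Y_i;B]\ge u_iP(B)/2$ for large $i$, and summing gives a contradiction.

**Step 2: windows.** By condensation, $\sum_j2^j/h(2^j)^k=\infty$. Replacing $h(2^j)$ by $\max\{h(2^j),j\}$ preserves divergence, because $2^j/j^k\to\infty$. Choose $A_j\to\infty$ so slowly that

$$v_j=A_j\max\{h(2^j),j\}\qquad\text{satisfies}\qquad\sum_j\frac{2^j}{A_jv_j^k}=\infty.\tag{A.8}$$

Keep only those $j$ with $v_j^k\le2^{1.2j}$. The other terms have a finite sum. For each remaining $j$, put

$$w=\lceil v_j\rceil\ \ (k=2,3),\qquad w=\lceil v_j^2\rceil\ \ (k=4),\qquad m=5w.$$

Then $m=O(2^{0.6j})$ and $w/j\to\infty$. For each $b=2^j+lm$ with $0\le l<\lfloor2^j/m\rfloor$, *window $b$* is the set of rounds $t$ with

$$\sigma_b\le N_a(t-1)<\sigma_b+m .$$

The windows are disjoint because $\sigma_{b+m}\ge\sigma_b+m$. Let $\Gamma_b$ be the sum of $\gamma_t$ over window $b$, and let $b'=b+w$. All limits below are as $j\to\infty$, uniformly in $b$. By (3.2),

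$$\mathbb E|L_{b'}-\sigma_{b'}|=O(v_j/A_j).\tag{A.9}$$

**Step 3: additive and Laplace policies.** By the law of large numbers, $\sigma_{b'}-\sigma_b\le4w$ with probability $1-o(1)$. With (A.9), this shows that

$$E=\{L_{b'}<\sigma_b+m\le b'^2\}\qquad\text{has}\qquad P(E)=1-o(1).$$

Draw a second reward sequence for arm $a$. It agrees with the true one through position $\sigma_b$ and continues with independent $\mathrm{Bernoulli}(2/3)$ rewards. Include all reward sequences in $M_0$, and consider only rounds up to $2^{b'}$.

Let $\tilde P$ be the law when the policy is fed the second sequence. Its observed history has density $2^{W_{\min\{L_{b'},\sigma_b\}}}\le2^b$ with respect to $P'$. So (3.1) gives, for large $j$,

$$\tilde P(E)\le b'^{\,C}2^{-w}\le2^{-w/2}.$$

Let $u=1/(A_jm^{k-1})$, and define a third law $\hat P$. In round $t$ it uses the second sequence if $t$ lies in the window and the sum of $\gamma_i$ over window rounds $i\le t$ is at most $u$. Otherwise it uses the true sequence. This is well defined, since for an additive policy $\gamma_t$ is a function of $M_{<t}$.

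Let $G$ be the event that $E$ holds and the sum of $\gamma_t$ over window rounds up to $2^{b'}$ is at most $u$. On $G$, the laws $\hat P$ and $\tilde P$ use identical kernels in every round. Hence $\hat P(G)\le2^{-w/2}$.

Within the window, the two totals differ by an integer of absolute value at most $m$.

- *Case $k=3$.* By translation invariance and the triangle inequality, the two kernels in round $t$ have $H^2\le m^2\gamma_t$. The Hellinger sum between $P$ and $\hat P$ is thus at most $m^2u=1/A_j$. By Lemma A.1(a), $P(G)\le2^{-w/2}+\sqrt{44/A_j}=o(1)$.
- *Case $k=2$.* Consider a release of scale $r$ with $\gamma_t\le u\le1/14$. By (A.2), $r\ge1$ and $\gamma_t\ge e^{-1/2}/(8r^2)\ge1/(14r^2)$. So the two kernels have $\mathrm{KL}\le m^2/(2r^2)\le7m^2\gamma_t$. The chain rule gives $\mathrm{KL}(P\|\hat P)\le7m^2u=o(w)$, and (A.1) gives $P(G)=o(1)$.

In both cases $P(\Gamma_b>u)\ge P(E)-P(G)\to1$. The sum of $u$ over all windows diverges by (A.8). Thus (A.7) proves (A.6).

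**Step 4: arbitrary mean-based policies.** Let $\mathcal F_b$ be generated by the history through the $\sigma_b$-th pull of $a$, together with the reward sequences of the other arms. Let $X\in\{0,1\}^m$ be the next $m$ rewards of $a$, which are independent of $\mathcal F_b$. Given $\mathcal F_b$, let $P_x$ be the law of the messages in window $b$, up to round $2^{b'}$, when $X=x$. Define

$$Y=\min\{L_{b'}-\sigma_b,m\},\qquad\rho=\min\{\sigma_{b'}-\sigma_b,m\}.$$

Given $\mathcal F_b$, the variable $Y$ is a function of those messages, and $\rho$ is a function of $X$.

By (A.9), $\mathbb E|Y-\rho|=O(\sqrt w/A_j)$. So, with probability $1-o(1)$,

$$P\big(|Y-\rho|\le\sqrt{w/A_j}\ \big|\ \mathcal F_b\big)\ge3/4.\tag{A.10}$$

On the other hand, $\sigma_{b'}-\sigma_b$ is a sum of $w$ i.i.d. variables, and it equals $\rho$ with probability $1-o(1)$. By the central limit theorem, every fixed interval of length $2\sqrt{w/A_j}$ contains $\rho$ with probability $o(1)$, uniformly in its position.

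If the messages were drawn from $P_{X'}$, with $X'$ an independent copy of $X$, the event in (A.10) would therefore have probability at most $1/4$ for large $j$. Whenever (A.10) holds, it follows that $\mathbb E\,\mathrm{TV}(P_X,P_{X'})\ge1/2$, and so $\mathbb EH^2(P_X,P_{X'})\ge1/8$. These expectations, and those in the next display, are conditional on $\mathcal F_b$.

Let $X^{i,0}$ and $X^{i,1}$ be $X$ with coordinate $i$ set to 0 and 1. Apply the Efron–Stein inequality to the square root of the density of $P_X$, and integrate over messages. This gives

$$\mathbb EH^2(P_X,P_{X'})\le\frac49\sum_{i=1}^m\mathbb EH^2(P_{X^{i,0}},P_{X^{i,1}}).$$

Changing coordinate $i$ from 0 to 1 either leaves $s_t$ unchanged or adds $e_a$. By Lemma A.1(a), the $i$-th term is at most

$$22\,\mathbb E[\min\{\Gamma_b,1\}\mid\mathcal F_b,X_i=0]\le33\,\psi_b,\qquad\text{where }\psi_b=\mathbb E[\min\{\Gamma_b,1\}\mid\mathcal F_b].$$

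Hence $\psi_b\ge1/(120m)$ with probability $1-o(1)$. The sum of $1/m$ over all windows has the order of $\sum_j2^j/v_j^4=\infty$. By (A.7), $\sum_b\psi_b=\infty$ almost surely.

Each $\Gamma_b$ is determined by the time the next window starts. Lévy's conditional Borel–Cantelli lemma states that a sum of adapted $[0,1]$-valued variables diverges almost surely on the event that the sum of their one-step conditional means diverges. Applied to $\min\{\Gamma_b,1\}$, it proves (A.6). ∎

## B Proofs for the Algorithms

### B.1 Proof of Lemma 3.2

The function $\ell_n(v,q)$ is continuous and nondecreasing in $q$. So an arm's index is at least $\mu_*$ exactly when $\ell_n(V_n,\mu_*)\le f(t)+\ln(n+1)$.

**An optimal arm.** By (i) and the variational formula for $\mathrm{kl}$,

$$\ell_n(V_n,\mu_*)\le n\,\mathrm{kl}(S_n/n,\mu_*)+\xi.$$

The mixture martingale of Robbins (1970) starts at 1 and satisfies

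$$\int_0^1\Big(\frac p{\mu_*}\Big)^{S_n}\Big(\frac{1-p}{1-\mu_*}\Big)^{n-S_n}dp\ \ge\ \frac{e^{n\,\mathrm{kl}(S_n/n,\mu_*)}}{n+1}.$$

Apply Ville's inequality conditionally on $\xi$. The index is below $\mu_*$ in round $t$ with probability at most $Ce^{-f(t)}=C/(t\ln^2(et))$. These rounds contribute $O(1)$ regret.

**A suboptimal arm $a$.** Put

$$d=\mathrm{kl}(\mu_a,\mu_*),\qquad\lambda=\ln\frac{\mu_*(1-\mu_a)}{\mu_a(1-\mu_*)},\qquad\Lambda_n=-\lambda S_n-n\ln(1-\mu_*+\mu_*e^{-\lambda}).$$

Then $\Lambda_n$ is the log likelihood ratio of $\mu_a$ to $\mu_*$. It is a random walk with drift $d$, whose two step values have opposite signs and differ by $\lambda$. Hoeffding's inequality gives

$$\sum_{n\ge1}\Pr(\Lambda_n\le nd/2)\le2\lambda^2/d^2.\tag{B.1}$$

Set aside the counts $n<n_0$, the finitely many with $\lambda_n<\lambda$, and those with $V_n>S_n+g(n)$. By (ii), their expected number is at most $n_0+O(1)$. Any other pull of $a$ up to round $T$, made while an optimal arm has index at least $\mu_*$, occurs at a count $n$ with

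$$\Lambda_n\le B(n):=f(T)+\ln(n+1)+\lambda g(n).$$

There is $n_1=O\big(\ln T/d+((1+\lambda)/d)^{5/2}\big)$ such that $B(n)\le nd/2$ for all $n\ge n_1$. Counts $n\ge n_1$ are thus covered by (B.1).

Smaller counts satisfy $\Lambda_n\le B(n_1)$. By Wald's identity, the walk first exceeds $B(n_1)$ after at most $(B(n_1)+\lambda)/d$ steps in expectation. Its later visits at or below that level are again bounded by (B.1), by the strong Markov property. Altogether,

$$\mathbb EN_a(T)\le n_0+\frac{B(n_1)+\lambda}d+\frac{4\lambda^2}{d^2}+O(1).$$

For fixed $\mu$ we have $B(n_1)=\ln T+O(h(\ln T))$, which gives the stated bound and condition (a). For $\mu\in[1/4,3/4]^K$ we have $\lambda\le\ln9$ and $d\ge2\Delta_a^2$. The $O(1)$ term is then uniform, and the other terms are polynomial in $\ln T/\Delta_a$. This gives condition (b). ∎

### B.2 Proof of Theorem 3.4

Fix two tables that differ in one row. Given the same messages, their totals differ only for the arm played in that row's round, and by at most 1.

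For $k=1$, the log ratio of the message densities is at most $\sum_{j\ge j_0}2^j/n_j$. This is at most $\epsilon$ for large $j_0$.

For $k\ge2$, call the squared Hellinger distance between the two kernels the *cost* of a message. We bound the expected cost of each epoch of the affected arm, conditionally on the history through the changed round. The bounds will be summable in $j$ and independent of the tables. For large $j_0$ the total is then at most $\delta^2/44$, and Lemma A.1(a) gives $\mathrm{TV}\le\delta$.

*Case $k=2$.* By (A.2), epoch $j$ costs at most $2^j(r_j^{-2}+r_{j+1}^{-2})/8$, which is summable.

*Case $k=3$.* Let $\varphi$ be the square root of the bounded noise density. One release costs at most

$$\tfrac12\|\varphi(\cdot+1)-\varphi\|_2^2\le\tfrac12\|\varphi'\|_2^2=\frac{\pi^2}{8w^2}.\tag{B.2}$$

So epoch $j$ costs $O(2^j/w^3)$.

*Case $k=4$.* Take $j_0$ large enough that $w\ge100$ and $w^3\le2^j$. We always have $z(y)\ge1/(4\sqrt w)$, and $1/z$ is $4/\sqrt w$-Lipschitz. Hence, if $|y-y'|\le1$, the values $z=z(y)$ and $z'=z(y')$ satisfy

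$$z'\le2z,\qquad|z-z'|\le8z^2/\sqrt w.\tag{B.3}$$

For $\alpha,\alpha'\in[0,\pi/2]$, Bernoulli laws with parameters $\sin^2\alpha$ and $\sin^2\alpha'$ have $H^2=1-\cos(\alpha-\alpha')\le(\alpha-\alpha')^2/2$. By (B.3), the two bits therefore cost $O(z^6/w)$.

The noisy total is released with probability $O(z^4)$ under either table. By (B.2), it adds $O(z^4/w^2)=O(z^6/w)$.

The tick probability is at least $z^6$, and the number of ticks is capped. The expected cost of the epoch, including its first release, is thus

$$O(w^{-2})+O(1/w)\cdot\lceil C_02^j/w^3\rceil=O(2^j/w^4).\qquad∎$$

### B.3 Proof of Theorem 3.5

Monotonicity and $\sum_nh(n)^{-k}<\infty$ imply $h(x)=\Omega(x^{1/k})$.

*Case $k=1$.* By the Hoeffding and Laplace tail bounds, a given noisy mean differs from the true mean by more than its round-$t$ bonus with probability at most $3t^{-4}$. Each arm has at most $t$ releases by round $t$, so such failures contribute $O(1)$ regret.

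Otherwise, a suboptimal arm whose latest release is $j$ is played only if twice its bonus is at least $\Delta_a$. As $n_j\ge2^j$, this requires $2^j\le32\ln T/\Delta_a^2$. With $x=64\ln T/\Delta_a^2$, we get

$$\mathbb EN_a(T)\le n_{j_0}+x+h(x)+O(1),$$

which gives (a) and (b).

For $k\ge2$ we verify the conditions of Lemma 3.2, with constants independent of $j_0$. Note that $4w_j\le g(n)$ throughout epoch $j$.

*Case $k=2$.* Let $\bar Z_n$ be the average noise in the last $w$ releases. These lie in epochs $j-1$ and $j$, so their scales are at most $r_j$. We have

$$w+\bar Z_n\le V_n-S_n\le2w+\bar Z_n.$$

The Laplace moment generating function gives $\mathbb Ee^{\pm\theta_j\bar Z_n}\le(4/3)^w$, so

$$\mathbb Ee^{\theta_j(|\bar Z_n|-w)}\le2e^{-w/2}.$$

Since $w_j=\Omega(2^{j/2})$, this bound is summable over $n$. Condition (i) follows with $\xi=\sup_{n\ge n_0}\lambda_n(|\bar Z_n|-w_j)^+$, where $j$ is the epoch of $n$. Condition (ii) follows from Markov's inequality.

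*Case $k=3$.* We have $S_n\le V_n\le S_n+3w$ surely.

*Case $k=4$.* A reset is certain when $z_n=1$. So $|S_n-F_n|<2w$, and hence $S_n\le V_n\le S_n+4w$, until the mechanism stops. Afterwards $V_n=n\ge S_n$. Thus (i) holds with $\xi=0$. For (ii), it suffices to show that $\sum_j2^j\Pr(\text{epoch }j\text{ stops early})$ is bounded uniformly in the arm's mean $p$.

Since $w/2^j\le1/(2w)$, Hoeffding's inequality gives

$$\Pr(|\hat p-p|>1/w)\le2\exp\big(-2^j/(2w^2)\big).\tag{B.4}$$

Condition on a start of the epoch with $|\hat p-p|\le1/w$, and let the mechanism run on without stopping. We bound one step conditionally on the past through the $n$-th reward. Write $z=z_n$, $y^+=S_n-F_n$ and $z^+=z(y^+)$. All implied constants below are absolute.

A reset has probability between $z^4$ and $3z^4$, and it leaves $z^+\le1/(3\sqrt w)$. Without a reset, $z^+=z$. In either case $z^+<1$ and $z^+\le\frac43z$. Therefore

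$$\mathbb E[(z^+)^2-z^2]\le-z^6+z^4/w.$$

The next reward moves the forecast error from $y^+$ by at most 1, and the mean of this move has absolute value at most $1/w$. Let $\zeta(y)=w^{3/2}/(4w^2-y^2)$, so that $\zeta(y^+)=z^+$. On $[y^+-1,y^++1]$ we have $z(y)\le\zeta(y)\le2z^+$, and

$$|(\zeta^2)'|=O(z^3/\sqrt w),\qquad|(\zeta^2)''|=O(z^4/w).$$

By Taylor's theorem and $z\ge1/(4\sqrt w)$, it follows that $\mathbb E[z_{n+1}^2-(z^+)^2]\le O(z^4/w)$. Adding the two bounds gives

$$\mathbb E[z_{n+1}^2-z_n^2]\le-z^6+O(z^4/w)\le-z^6/2+O(w^{-3}).$$

The last inequality follows by separating the cases in which $z^2$ is above or below a large constant times $1/w$.

Let $Y_n=\mathbf 1\{\text{tick at }n\}+8(z_{n+1}^2-z_n^2)$, so that $|Y_n|\le9$. A tick has probability at most $3z^6$, so $\mathbb EY_n\le-z^6+O(w^{-3})$.

The change in $z_n^2$ is $O(z^2)$ after a reset, which has probability $O(z^4)$. Otherwise it is $O(z^3/\sqrt w)$, by (B.3). Hence $\mathbb EY_n^2=O(z^6)$. For a small absolute constant $\eta\le1/9$,

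$$\mathbb Ee^{\eta Y_n}\le1+\eta\,\mathbb EY_n+\eta^2\,\mathbb EY_n^2\le1+O(w^{-3}).$$

The number of ticks in the epoch is at most $8+\sum_nY_n$. Iterating the last bound over at most $2^j$ steps gives

$$\mathbb E\,e^{\eta\cdot\#\text{ticks}}\le\exp\big(1+O(2^j/w^3)\big).$$

For $C_0$ large enough, Markov's inequality shows that the cap is reached with probability at most $\exp(-2^j/w^3)$. Since $w\le2\cdot2^{0.3j}$, both this bound and (B.4) remain summable after multiplication by $2^j$. This proves (ii). ∎
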